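# Accuracy Can Force False Promises: A Winner's Curse for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based policy evaluation uses a fitted model to impute the outcomes of a learned policy. Bastani, Bastani, and McLaughlin (2026) proved that it can report a large, nonexistent gain even with an accurate, stable, well-specified model, randomized data, and sample splitting. Their result concerns one ridge estimator, and switching to least squares removes the bias in their example. We show that in general no choice of algorithm is a remedy. First, we construct a randomized trial with no treatment effect in which every accurate learning algorithm, linear or not, is automatically stable and reports the same spurious gain $b$. Here $b$ is arbitrary, and for the most accurate algorithms the bias is asymptotically the largest that their prediction error permits. Second, we construct a trial with an exact trade-off: any regression estimator of the linear model whose error is a fraction $\rho<1$ of the least squares error reports a gain of at least $b(1-\sqrt\rho)$, and ridge regression attains this bound. In that family of trials, an accurate regression can escape the curse exactly when the number of features is negligible relative to the sample size.

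## 1. Introduction

A decision-maker who learns a policy from data usually also wants to know how much the policy will gain. A common answer is to fit an outcome model and average its predictions at the recommended treatments. Because the optimizer favors treatments whose outcomes are overpredicted, this answer tends to be too high. The effect is known as the *winner's curse* (Harrison and March 1984, Smith and Winkler 2006).

Bastani et al. (2026) found model-based evaluation in 53 of the 55 papers they surveyed, and identified four defenses of it:

- **J1:** The fitted model is accurate, stable, and calibrated.
- **J2:** Historical treatments were randomized.
- **J3:** The model family contains the truth.
- **J4:** The policy and its evaluation come from separate samples.

Their main result (Proposition 3) shows that the four together are insufficient. It uses three features and two treatments, one assigned with probability of order $n^{-1/2}$. Ridge regression with a suitable penalty is then accurate and stable, yet it reports a gain of at least $b/(3\sqrt{2\pi})-o(1)$ when the true gain is zero, where $b$ is the scale of the outcome.

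That result leaves room for a fifth defense: the analyst chose a poor algorithm. Indeed, the example has order $\sqrt n$ observations of the rare treatment, so ordinary least squares (OLS) recovers all three coefficients. OLS is therefore accurate, stable, and asymptotically free of the curse. One might hope that careful tuning, or a better algorithm, always works this well. We prove that it does not.

### 1.1. Our Contributions

**A winner's curse for every algorithm.** Theorem 1 gives a uniformly randomized trial with $K$ treatments, a well-specified linear model with $m>4n$ features, and no treatment effect. Any two algorithms with expected excess mean-squared errors $\varepsilon$ and $\varepsilon'$, one used for optimization and one for evaluation, report a gain of $b\pm O(\sqrt\varepsilon+\sqrt{\varepsilon'})$. The algorithms may output arbitrary functions of the features. When $1\ll K\ll n$, ridge regression attains the best possible error $(1+o(1))b^2/K$, and its bias matches a universal upper bound, including the constant.

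**The exact price of accuracy.** With fewer features, OLS is accurate and unbiased. Theorem 2 gives a trial in which every estimator that improves on OLS by a constant factor is cursed, and determines the smallest bias at each level of accuracy. Theorem 3 shows that $m=o(n)$ is the exact threshold for escaping the curse in this family of trials.

### 1.2. Related Work

**Model-based evaluation and its corrections.** Bastani et al. (2026) is the closest work. We take from it the framework and the idea of placing a stable error on rarely observed inputs. Andrews et al. (2024) and Berman et al. (2026) study corrections for selection on noise, which is a different source of bias from ours. Regularization bias in plug-in estimates is well known (Chernozhukov et al. 2018). Inverse propensity weighting (IPW) and doubly robust methods avoid it when propensities are known (Horvitz and Thompson 1952, Dudík et al. 2011), and Jain et al. (2026) give a consistent doubly robust method for dimension proportional to sample size.

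**Optimizing an imperfect model.** Fluri et al. (2024) show that small training error is compatible with large regret. Huang et al. (2025) show that choosing the best of $K$ candidates under a model with mean-squared error $\varepsilon$ can cost order $\sqrt{K\varepsilon}$. These lower bounds select an unfavorable model. Here the analyst selects the model, and we show that every accurate choice is unfavorable.

**Lower bounds for all estimators.** Derumigny and Schmidt-Hieber (2023) use change-of-measure inequalities to show that small variance forces bias, and Theorem 2 is in that spirit. We additionally need the error to have a positive sign, at the policy the optimizer selects, in an environment with no treatment effect. Our use of rotational symmetry to hide a dense coefficient vector is standard (see, e.g., Dicker 2012), as is the second-moment calculation for Gaussian mixtures (Ingster and Suslina 2003).

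## 2. Mathematical Formulation

An individual has covariates $x$ and receives a treatment $t$, uniform on $[K]$ and independent of $x$. The outcome is $y=f^*(x,t)+\omega$, with independent noise $\omega\sim\mathcal N(0,1)$. We assume $f^*(x,t)=\langle\beta^*,\phi(x,t)\rangle$ for a known feature map $\phi$ with values in $\mathbb R^m$.

A *model* is any measurable $f:\mathbb R^m\to\mathbb R$, and we write $f(x,t)$ for $f(\phi(x,t))$. Linear models are identified with their coefficient vectors. The policy $\pi^f(x)$ maximizes $f(x,\cdot)$, with any measurable tie-breaking rule.

**Definition 1.** The *excess mean-squared error (MSE)*, *instability*, and *optimism bias* are
$$
\begin{aligned}
\mathcal E(f)&=\mathbb E_{x,t}\big[(f(x,t)-f^*(x,t))^2\big],\\
\mathcal S(f,f')&=\mathbb E_x\big[\max_t|f(x,t)-f'(x,t)|\big],\\
\mathcal R(f;f')&=\mathbb E_x\big[f'(x,\pi^f(x))-f^*(x,\pi^f(x))\big].
\end{aligned}
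$$

Here $f$ chooses the policy and $f'$ evaluates it. Small instability means that the two models nearly agree on the value of every policy. Accuracy implies calibration, since Jensen's inequality gives $\mathbb E[(\mathbb E[y\mid f(x,t)]-f(x,t))^2]\le\mathcal E(f)$.

The following standard bound limits the size of the curse.

**Lemma 1.** *For all models, $|\mathcal R(f;f')|\le\sqrt{K\,\mathcal E(f')}$.*

*Proof.* By Jensen's inequality, $\mathcal R(f;f')^2\le\sum_t\mathbb E_x[(f'(x,t)-f^*(x,t))^2]=K\mathcal E(f')$. ∎

Thus a constant bias can coexist with vanishing MSE only if $K$ grows.

Our two environments share one structure. Write $m=d+1$, and split feature vectors as $z=(u,w)\in\mathbb R\times\mathbb R^d$ and coefficients as $\beta=(\beta_1,\gamma)$. The covariates are $x=(s,z^0,z^1)$, where $s$ is uniform on $[K]$ and independent of $(z^0,z^1)$, and
$$
\phi(x,t)=\begin{cases}z^1&\text{if }t=s,\\ z^0&\text{otherwise,}\end{cases}
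\qquad z^j=(g+j,\,w^j),\quad g\sim\mathcal N(0,1).
$$
We call $s$ the individual's *decoy*. It raises the first feature by one, but a change in $w$ cancels the effect on the outcome. Every policy will have true value zero, so $\mathcal R$ is exactly the reported gain.

The *proxy model* $f^\circ(z)=bu$ misses the cancellation and reports a gain of $b$. So does any model near it. Let
$$
r_f=f-f^\circ,\qquad \mathcal A(f)=\mathbb E_x\big[|r_f(z^0)|+|r_f(z^1)|\big].
$$

**Lemma 2.** *If every policy has true value zero, then $|\mathcal R(f;f')-b|$ and $\mathcal S(f,f')$ are both at most $\mathcal A(f)+\mathcal A(f')$.*

*Proof.* Let $I=\mathbf 1(\pi^f(x)=s)$. Since $\mathbb E g=0$,
$$
\mathcal R(f;f')-b=\mathbb E_x[r_{f'}(z^I)]-b\,\mathbb P_x(I=0).
$$
If $I=0$, then $f(z^0)\ge f(z^1)$, so $b\le|r_f(z^0)|+|r_f(z^1)|$. Hence $b\,\mathbb P_x(I=0)\le\mathcal A(f)$, which gives the first claim. The second follows from $f-f'=r_f-r_{f'}$. ∎

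Each environment is indexed by a unit vector $\theta\in\mathbb R^d$. A *learning algorithm* is any measurable map from a dataset $D=\{(x_i,t_i,y_i)\}_{i=1}^n$ and an independent random seed to a model. It may know everything about the environment except $\theta$. When two algorithms are used, each receives $n$ i.i.d. records, and the two datasets may be independent, overlapping, or identical.

We draw $\theta$ uniformly from the sphere. Unsubscripted $\mathbb P$ and $\mathbb E$ include $\theta$, the data, and the seeds, and the *risk* of an algorithm is $\mathbb E[\mathcal E(\hat f)]$. Conclusions for a fixed $\theta$ follow by averaging. For rotation-equivariant algorithms, such as cross-validated ridge regression, they hold for every $\theta$.

By *ridge regression* we mean
$$
\hat\beta^{(\lambda)}=\arg\min_{\beta}\big\{\|Y-Z\beta\|^2+\beta_1^2+n\lambda\|\gamma\|^2\big\},
$$
where $Z$ has rows $\phi(x_i,t_i)$. This is the usual ridge estimator with penalty $\lambda$ after the first feature is multiplied by $\sqrt{n\lambda}$.

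## 3. Accuracy Forces the Winner's Curse

### 3.1. Theoretical Analysis

In **Environment I**, let $\Pi=I-\theta\theta^\top$, let $\xi^0,\xi^1\sim\mathcal N(0,I_d)$ be independent of each other and of $g$, and set
$$
w^j=\Pi\xi^j-j\theta,\qquad\beta^*=b\,(1,\theta).
$$
Then $f^*(x,t)=bg$ for every $t$, so treatment has no effect on anyone.

An accurate model must be close to $bu$ on ordinary inputs $z^0$, since these make up most of the data. To avoid the curse, it must behave differently on decoys $z^1$. The two types are separated by the coordinate $\langle w,\theta\rangle$, but the data do not locate $\theta$ well enough to read that coordinate on a new individual. We show that the model's behavior on ordinary inputs therefore carries over to decoys.

**Theorem 1.** *There are universal constants $C,n_0$ with the following property. Consider Environment I with $n\ge n_0$, $d\ge4n$, $2\le K\le n$, and $b>0$. Let $\hat f,\hat f'$ be the outputs of any two learning algorithms, with finite risks $\varepsilon,\varepsilon'$.*

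- ***Winner's curse:*** $\ \mathbb E|\mathcal R(\hat f;\hat f')-b|\le C(\sqrt\varepsilon+\sqrt{\varepsilon'})$.
- ***Stability:*** $\ \mathbb E\,\mathcal S(\hat f,\hat f')\le C(\sqrt\varepsilon+\sqrt{\varepsilon'})$.
- ***Accuracy:*** *Every algorithm has $\sqrt\varepsilon\ge b/(\sqrt K+2C)$. Ridge regression with any $\lambda\ge m$ has*
$$
\sqrt\varepsilon\le\frac b{\sqrt K}+C\Big(\frac bK+\frac{1+b}{\sqrt n}\Big).
$$
- ***Linear models:*** *If the outputs are linear models $\hat\beta,\hat\beta'$, then with probability at least $1-6e^{-n/100}$,*
$$
\max\big\{|\mathcal R(\hat\beta;\hat\beta')-b|,\ \mathcal S(\hat\beta,\hat\beta'),\ \|\hat\beta-\hat\beta'\|\big\}\le7\Big(\sqrt{\mathcal E(\hat\beta)}+\sqrt{\mathcal E(\hat\beta')}\Big).
$$
- ***Treatment-specific models:*** *If the algorithms may instead output a separate function of the features for each treatment, then*
$$
\mathbb E\big[(b-\mathcal R(\hat f;\hat f'))_+\big]\le C\sqrt\varepsilon+\mathbb E\,\mathcal S(\hat f,\hat f').
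$$

The proof is in Appendix A. To interpret the result, fix $b$ and let $K\to\infty$ with $K=o(n)$. Every pair of algorithms with vanishing risks reports a gain converging to $b$, however slowly the risks vanish.

Ridge regression is one such algorithm. Its risk $(1+o(1))b^2/K$ is asymptotically optimal among all algorithms, and its bias is $(1+o(1))\sqrt{K\varepsilon}$, which matches Lemma 1. Taking $K\approx n/\log n$ gives a constant spurious gain at an MSE of order $(\log n)/n$. By comparison, the MSE bound of Bastani et al. (2026) is at best of order $n^{-1/2}$.

### 3.2. Contextualizing Our Result

- **J1:** Accurate models exist. Every accurate model is calibrated and, by the theorem, stable.
- **J2:** Assignment is uniform. Each treatment, and the decoy, is observed about $n/K\to\infty$ times.
- **J3:** The truth is linear in the features, with $\|\beta^*\|=\sqrt2\,b$.
- **J4:** The two models may use independent samples and different algorithms.

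In this environment, then, J1–J4 *imply* the winner's curse. The data are nonetheless informative about the policy. On $n$ held-out records, the IPW estimate $n^{-1}\sum_iK\,\mathbf 1(t_i=\pi^{\hat f}(x_i))\,y_i$ has mean zero and variance $K(1+b^2)/n\to0$.

### 3.3. Connection to Practice

The first feature acts as a match score that predicts outcomes well. For each individual, one option has an inflated score, and the evidence of inflation is spread over many other features. Including those features makes the family well-specified, but does not let the analyst use them. Cross-validation, ensembling, and propensity-weighted fitting are all learning algorithms, so Theorem 1 covers them.

Two qualifications are necessary. First, predictions must be made from $\phi(x,t)$. A predictor that is given all of $x$ and ignores $t$ never reports a difference between policies.

Second, treatment-specific models need the stability requirement in J1. To see why, add $2b$ to the proxy model at one randomly chosen treatment. The risk is $O(b^2/K)$, and an independent copy of this unstable model reports an expected gain of only $3b/K$.

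## 4. Beating Least Squares Forces the Winner's Curse

Theorem 1 uses more features than observations. We now ask what happens with fewer features, where OLS is available.

### 4.1. Theoretical Analysis

**Environment II** has a parameter $\kappa>0$. We set
$$
z^0\sim\mathcal N(0,I_m),\qquad z^1=z^0+v,\qquad v=(1,-\theta/\kappa),\qquad\beta^*=b\,(1,\kappa\theta).
$$
Since $\langle\beta^*,v\rangle=0$, treatment again has no effect.

In this section we consider *regression algorithms*. These see only the logged features $\phi(x_i,t_i)$ and outcomes $y_i$, as in the formulation of Bastani et al. (2026). We also allow them the indicators $J_i=\mathbf 1(t_i=s_i)$. Limits are as $n\to\infty$ with $b>0$ fixed.

OLS will have MSE about $m/n$. We say that $\hat\beta$ has *relative error at most $\rho$* if $\mathcal E(\hat\beta)\le(\rho+o_P(1))\,m/n$.

**Theorem 2.** *Consider Environment II with $m/n\to0$ and $\max\{1/n,K^{-1/2}\}\ll\kappa^2\ll m/n$.*

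- ***Winner's curse:*** *Let any two regression algorithms output linear models $\hat\beta,\hat\beta'$ with relative errors at most $\rho_0<1$ and $\rho<1$, respectively. Then*
$$
\mathcal R(\hat\beta;\hat\beta')\ge b(1-\sqrt\rho)-o_P(1).
$$
- ***Sharpness:*** *Given $\rho\in(0,1)$, let both algorithms be ridge regression with $\lambda=\rho^{-1/2}-1$. For $\rho=1$, let both be OLS. Then*
$$
\mathcal E(\hat\beta)=(\rho+o_P(1))\frac mn,\qquad\mathcal S(\hat\beta,\hat\beta')=o_P(1),\qquad\mathcal R(\hat\beta;\hat\beta')=b(1-\sqrt\rho)+o_P(1).
$$

For example, the conditions hold with $K\approx n^{1/2}$, $m\approx n^{0.9}$, and $\kappa^2=n^{-0.2}$. The coefficients may depend on the data in any way, so the result covers the LASSO, early stopping, and Bayesian estimators, with any tuning rule.

The next result identifies exactly when an accurate regression can escape.

**Theorem 3.** *Consider Environment II with $K\to\infty$, $K\le n$, and $\kappa=K^{-1/4}$. The proxy model has $\mathcal E(f^\circ)\to0$, so accuracy is attainable in every dimension.*

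- ***Few features:*** *If $m/n\to0$, then for two OLS fits, $\mathcal E$, $\mathcal S$, and $\mathcal R$ all tend to zero in probability.*
- ***Many features:*** *Suppose $\liminf m/n>0$. If any two regression algorithms output models $\hat f,\hat f'$, linear or not, whose MSEs tend to zero in probability, then $\mathcal S(\hat f,\hat f')\to0$ and $\mathcal R(\hat f;\hat f')\to b$ in probability.*

Both proofs are in Appendix B.

### 4.2. Contextualizing Our Result

Justifications J2–J4 hold as before, and every ridge estimator in Theorem 2 satisfies J1. The example of Bastani et al. (2026) relies on two nearly collinear features. Here the second-moment matrix of the features is $I+vv^\top/K$, which converges to the identity in operator norm. The curse therefore does not require an ill-conditioned design.

### 4.3. Connection to Practice

In Theorem 2, accuracy and valid evaluation are in direct conflict. Halving the MSE of OLS produces a spurious gain of at least $0.29b$, and reducing it a hundredfold produces at least $0.9b$. Choosing the candidate with the smallest prediction error therefore moves the analyst toward the larger false promise.

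## 5. Discussion and Broader Implications

The failure identified by Bastani et al. (2026) cannot in general be repaired by choosing a better algorithm for the same features. There are randomized trials in which every accurate model reports a gain that does not exist, while IPW correctly reports none.

Our environments are stylized, and we make no claim about how often they occur. In particular, the $K-1$ ordinary treatments share a feature vector, and both $K$ and $m$ grow with $n$. Lemma 1 and Theorem 3 explain the need for this growth. The practical lesson is that a claimed gain should be checked against observed outcomes under the proposed decisions, because the quality of the fit cannot certify it.

## References

Andrews I, Kitagawa T, McCloskey A (2024) Inference on winners. *Quart. J. Econom.* 139(1).

Bakry D, Gentil I, Ledoux M (2014) *Analysis and Geometry of Markov Diffusion Operators*. Springer.

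Ball K (1997) An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bastani H, Bastani O, McLaughlin B (2026) Winner's curse drives false promises in data-driven decisions. arXiv:2602.08892.

Berman R, Zhang WW, Zhao H (2026) Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887.

Chernozhukov V, et al. (2018) Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21(1).

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Derumigny A, Schmidt-Hieber J (2023) On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51(4).

Dicker L (2012) Optimal estimation and prediction for dense signals in high-dimensional linear models. arXiv:1203.4572.

Dudík M, Langford J, Li L (2011) Doubly robust policy evaluation and learning. *ICML*.

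Fluri L, Lang L, Abate A, Forré P, Krueger D, Skalse J (2024) The perils of optimizing learned reward functions: Low training error does not guarantee low regret. arXiv:2406.15753.

Harrison JR, March JG (1984) Decision making and postdecision surprises. *Admin. Sci. Quart.* 29(1).

Horvitz DG, Thompson DJ (1952) A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.

Huang A, Block A, Liu Q, Jiang N, Krishnamurthy A, Foster DJ (2025) Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jain S, Braun G, Imaizumi M (2026) High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794.

Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28(5).

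Muirhead RJ (1982) *Aspects of Multivariate Statistical Theory*. Wiley.

Smith JE, Winkler RL (2006) The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Sci.* 52(3).

## Appendix A. Proofs for Section 3

We first list the standard facts used in both appendices. We then show that no function of the data can isolate decoys, and deduce Theorem 1.

### A.1. Standard Facts

- **(F1)** For $0<\eta<1$, $\mathbb P(\chi_k^2\le(1-\eta)k)\le e^{-\eta^2k/4}$ (Laurent and Massart 2000).
- **(F2)** If $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$ and $a$ is fixed, then $\mathbb P(\langle a,\vartheta\rangle>r\|a\|)\le e^{-kr^2/2}$ for $r\ge0$ (Ball 1997).
- **(F3)** If $G$ is a $p\times k$ standard Gaussian matrix, $k\ge p$, and $a\ne0$ is fixed, then $\|a\|^2/(a^\top(GG^\top)^{-1}a)\sim\chi^2_{k-p+1}$ (Muirhead 1982, Theorem 3.2.12).
- **(F4)** An $n\times m$ standard Gaussian matrix has largest singular value at most $\sqrt n+\sqrt m+r$ with probability at least $1-e^{-r^2/2}$. If $n\ge m$, its smallest singular value is at least $\sqrt n-\sqrt m-r$ with the same probability bound (Davidson and Szarek 2001).
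- **(F5)** Let $\vartheta$ have density proportional to $e^{-H}$ on the unit sphere of $\mathbb R^d$, with $H$ smooth. Suppose $d-2+H''\ge c>0$ along every unit-speed great circle. Then $\mathbb E\exp\langle a,\vartheta-\mathbb E\vartheta\rangle\le\exp(\|a\|^2/(2c))$ for all $a$, and hence $\operatorname{Cov}(\vartheta)\preceq I/c$. This is the Bakry–Émery criterion combined with Herbst's argument (Bakry et al. 2014, Chapter 5).

### A.2. Results for General Functions of the Data

Throughout, $n$ exceeds a large universal constant. Let $V\subset\mathbb R^d$ be the span of the $2n$ vectors $w_i^0,w_i^1$ in $D$. It has dimension $2n$ almost surely. Write
$$
\theta=e\sin\alpha+e'\cos\alpha,
$$
where $e\in V$ and $e'\in V^\perp$ are unit vectors and $\alpha\in[0,\pi/2]$. Below, $z^0,z^1$ belong to a fresh individual.

**Lemma 3.** *Almost surely $0<\alpha<\pi/2$, and $\mathbb P(\alpha>\pi/4)\le e^{-n/8}$.*

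*Proof.* Fix $\theta$. Let $G$ have rows $\Pi\xi_i^j$, viewed in the $(d-1)$-dimensional space $\theta^\perp$. Let $a\in\{0,1\}^{2n}$ list the corresponding values of $j$, so $\|a\|^2=n$. The elements of $V$ are $G^\top c-(a^\top c)\theta$ for $c\in\mathbb R^{2n}$. Therefore
$$
\tan^2\alpha=\max_{c\ne0}\frac{(a^\top c)^2}{\|G^\top c\|^2}=a^\top(GG^\top)^{-1}a.
$$
By (F3), this has the law of $n/\chi^2_{d-2n}$. Since $d-2n\ge2n$, the claim follows from (F1) with $\eta=1/2$. ∎

**Lemma 4.** *Let $p$ be one of $\theta,w^0,w^1$. Given $D$, $g$, $P_Vp$, and $\|P_{V^\perp}p\|$, the direction of $P_{V^\perp}p$ is uniform on the unit sphere of $V^\perp$.*

*Proof.* Let $O$ be an independent Haar orthogonal matrix, and let $OD$ be the dataset with $O$ applied to every $w$-vector. Since $\theta$ is uniform and the outcomes $bg_i+\omega_i$ do not involve the $w$-vectors, $(OD,g,Op)$ has the same law as $(D,g,p)$.

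Given $(D,g,p,OD)$, the map $O$ is determined on $V$ and is a uniformly random isometry from $V^\perp$ to $(OV)^\perp$. Thus $P_{OV}Op$ and $\|P_{(OV)^\perp}Op\|$ are determined, while the direction of $P_{(OV)^\perp}Op$ is uniform. ∎

The next lemma is the main step. It says that a learned function that is small on ordinary inputs is also small on decoys.

**Lemma 5.** *There is a universal $C_1$ such that every measurable $\psi\ge0$ satisfies*
$$
\mathbb E\,\psi(D,z^1)\le C_1\sqrt{\mathbb E\,\psi(D,z^0)^2}+\frac1{2\sqrt n}\sqrt{\mathbb E\,\psi(D,z^1)^2}.
$$
*The same holds if $\psi$ also depends on independent randomness.*

*Proof.* The last claim follows from the first by conditioning and Jensen's inequality.

*Step 1: Averaging over directions.* For $z=(u,w)$, let $\sigma(z)=(u,P_Vw,\|P_{V^\perp}w\|^2)$. Replace $\psi(D,\cdot)$ by its average over the direction of $P_{V^\perp}w$. By Lemma 4, this preserves the left side. By Lemma 4 and Jensen's inequality, it does not increase the right side. We may therefore assume that $\psi$ depends on $z$ only through $\sigma(z)$.

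*Step 2: The law of $\sigma(z^j)$.* Condition on $(\theta,D)$, and suppose $\alpha\le\pi/4$. The vector $w^j+j\theta$ is standard Gaussian on
$$
\theta^\perp=(V\cap e^\perp)\oplus\operatorname{span}(e\cos\alpha-e'\sin\alpha)\oplus(V^\perp\cap e'^\perp).
$$
The last summand has dimension $k=d-2n-1\ge n$. Hence the following four variables are independent:

- the first feature $u\sim\mathcal N(j,1)$;
- the coordinate $h=\langle w^j,e\rangle\sim\mathcal N(-j\sin\alpha,\cos^2\alpha)$;
- the projection $\tilde w$ of $w^j$ on $V\cap e^\perp$, which is standard Gaussian;
- the squared norm $\chi\sim\chi_k^2$ of its projection on $V^\perp\cap e'^\perp$.

Since $\langle w^j,\theta\rangle=-j$, we have $\langle w^j,e'\rangle=-(j+h\sin\alpha)/\cos\alpha$. It follows that
$$
q:=\|P_{V^\perp}w^j\|^2-h^2\tan^2\alpha=\chi+j\Delta,\qquad\Delta=\frac{1+2h\sin\alpha}{\cos^2\alpha}.
$$
Note that $|\Delta|\le2+2\sqrt2|h|$. Also, $\sigma(z^j)$ is a function of $(u,h,\tilde w,q)$, and this function does not depend on $j$.

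*Step 3: The likelihood ratio.* We compare the laws of $(u,h,\tilde w,q)$ for $j=1$ and $j=0$ on the set $\{q\ge k/2\}$. The ratio of the conditional densities of $q$ is
$$
\Big(1-\frac\Delta q\Big)_+^{k/2-1}e^{\Delta/2}\le\exp\Big(\Delta\Big(\frac12-\frac{k/2-1}q\Big)\Big)\le e^{|\Delta|/2}.
$$
The ratios for $u$ and $h$ are at most $e^u$ and $e^{\sqrt2|h|}$, and the ratio for $\tilde w$ is one. The full ratio is thus at most $\exp(1+u+3|h|)$. For $j=0$, $u$ and $h$ are independent centered Gaussians with variance at most one. This bound therefore has second moment at most a universal constant $C_1^2$.

For $j=1$, the event $q<k/2$ requires $\chi<3k/4$ or $|\Delta|>k/4$. By (F1) and the Gaussian tail of $h$, it has probability at most $2e^{-n/64}$.

*Step 4: Conclusion.* Let $B$ be the event that $\alpha>\pi/4$ or that $z^1$ has $q<k/2$. By Lemma 3 and Step 3, $\mathbb P(B)\le3e^{-n/64}\le1/(4n)$. Changing measure and applying Cauchy–Schwarz gives
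$$
\mathbb E[\psi(D,z^1)\mathbf 1_{B^c}]\le C_1\sqrt{\mathbb E\,\psi(D,z^0)^2}.
$$
Applying Cauchy–Schwarz on $B$ gives the second term in the lemma. ∎

Finally, we show that ridge regression is close to the proxy model.

**Lemma 6.** *For $\lambda\ge m$ and every fixed $\theta$, the expectation of $\|\hat\beta^{(\lambda)}-(b,0)\|^2$ is $O\big((1+b^2)/n+b^2/K^2\big)$, with a universal constant.*

*Proof.* Write $Z=[U,W]$, where $U$ is the first column, and let $J_i=\mathbf 1(t_i=s_i)$. Then $Y=bU+\omega-bJ$, where $\omega$ is the noise vector. Comparing the ridge objective at its minimizer $(\hat\beta_1,\hat\gamma)$ and at $(b,0)$ gives
$$
n\lambda\|\hat\gamma\|^2\le T:=\|\omega-bJ\|^2+b^2.
$$
Since $\mathbb E[T\mid J]\le2n(1+b^2)$, we get $\mathbb E\|\hat\gamma\|^2\le(1+b^2)/n$.

The first-order condition for $\hat\beta_1$ is
$$
(\|U\|^2+1)(\hat\beta_1-b)=U^\top\omega-b(U^\top J+1)-U^\top W\hat\gamma.
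$$
Given $J$, the variables $U,W,\omega$ are independent, and $\|U\|^2$ stochastically dominates $\chi_n^2$. Thus $\mathbb E[\|U\|^{-2}\mid J]=O(1/n)$ and $\mathbb E\|U\|^{-8}=O(n^{-4})$. We bound the second moment of each term on the right after dividing it by $\|U\|^2$.

The first term contributes $\mathbb E\|U\|^{-2}=O(1/n)$.

For the second, let $n_1=\sum_iJ_i$, a binomial variable with mean $n/K\ge1$. Given $J$, we have $U^\top J\sim\mathcal N(n_1,n_1)$, so $\mathbb E(U^\top J+1)^4=O((n/K)^4)$. By Cauchy–Schwarz, this term contributes $O(b^2/K^2)$.

For the third, $(U^\top W\hat\gamma)^2\le\|W^\top U\|^2\,T/(n\lambda)$, and
$$
\mathbb E\big[\|W^\top U\|^2\mid U,J,\omega\big]=(d-1)\|U\|^2+(U^\top J)^2\le2m\|U\|^2.
$$
Its contribution is at most $(2/n)\,\mathbb E[T/\|U\|^2]=O((1+b^2)/n)$. ∎

### A.3. Proof of Theorem 1

**Winner's curse and stability.** Let $r_j=r_{\hat f}(z^j)$. Since $\hat f(z^j)-bg=r_j+jb$,
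$$
\varepsilon=\Big(1-\frac1K\Big)\mathbb E\,r_0^2+\frac1K\,\mathbb E(r_1+b)^2.\tag{1}
$$
Let $M=\mathbb E|r_1|$, which is finite. Equation (1) gives $\mathbb E\,r_0^2\le2\varepsilon$ and $b\le M+\sqrt{K\varepsilon}$. It also gives
$$
\sqrt{\mathbb E\,r_1^2}\le b+\sqrt{K\varepsilon}\le M+2\sqrt{K\varepsilon}.
$$
Applying Lemma 5 with $\psi=|r_{\hat f}|$ and using $K\le n$, we obtain
$$
M\le C_1\sqrt{2\varepsilon}+M/2+\sqrt\varepsilon.
$$
Hence $M=O(\sqrt\varepsilon)$ and $\mathbb E\,\mathcal A(\hat f)\le C\sqrt\varepsilon$. The same argument applies to $\hat f'$, and both claims follow from Lemma 2.

**Accuracy.** The first claim with $\hat f'=\hat f$, together with Lemma 1, gives
$$
b-2C\sqrt\varepsilon\le\mathbb E\,\mathcal R(\hat f;\hat f)\le\sqrt{K\varepsilon}.
$$
This is the lower bound. For the upper bound, $\mathcal E(f^\circ)=b^2/K$, and $\mathbb E_{x,t}\langle\delta,\phi(x,t)\rangle^2\le(1+2/K)\|\delta\|^2$ for every $\delta\in\mathbb R^m$. Now apply Lemma 6 and the triangle inequality, enlarging $C$ if needed.

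**Linear models.** Write $\hat\beta=(\hat\beta_1,\hat\gamma)$. By Lemma 4, $e'$ is uniform on the unit sphere of $V^\perp$ given the data and the seed. By Lemma 3 and (F2), with probability at least $1-3e^{-n/100}$ we have both $\alpha\le\pi/4$ and $|\langle\hat\gamma,e'\rangle|\le\|\hat\gamma\|/10$. On this event,
$$
\langle\hat\gamma,\theta\rangle^2\le(2^{-1/2}+0.1)^2\|\hat\gamma\|^2\le\tfrac23\|\hat\gamma\|^2,
$$
so $\|\hat\gamma\|^2\le3\|\Pi\hat\gamma\|^2$. With $\delta=\hat\beta-(b,0)$, it follows that
$$
\|\delta\|^2\le3(\delta_1^2+\|\Pi\hat\gamma\|^2)=3\,\mathbb E_xr_0^2\le6\,\mathcal E(\hat\beta).
$$
Moreover, $\mathbb E_xr_0^2\le\|\delta\|^2$ and $\mathbb E_xr_1^2\le3\|\delta\|^2$. Thus $\mathcal A(\hat\beta)\le(1+\sqrt3)\|\delta\|\le7\sqrt{\mathcal E(\hat\beta)}$. The claim follows from a union bound over the two models, Lemma 2, and the triangle inequality.

**Treatment-specific models.** Let $\hat f_t$ be the function for treatment $t$, and now put $r_j=\hat f_s(z^j)-b(g+j)$. The label $t$ is uniform conditional on either $t=s$ or $t\ne s$, so (1) still holds. Treating $s$ as independent randomness in Lemma 5, we again get $\mathbb E|r_1|\le C\sqrt\varepsilon$. Finally, since $\pi^{\hat f}$ maximizes $\hat f$,
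$$
\mathcal R(\hat f;\hat f')\ge\mathbb E_x[\hat f_s(z^1)]-\mathcal S(\hat f,\hat f')=b+\mathbb E_xr_1-\mathcal S(\hat f,\hat f').
$$
The claim follows. ∎

## Appendix B. Proofs for Section 4

### B.1. Results for Environment II

Since $z^0$ is standard Gaussian and $\langle\beta^*,v\rangle=0$, linear models satisfy
$$
\begin{aligned}
\mathcal E(\beta)&=\|\beta-\beta^*\|^2+\langle\beta,v\rangle^2/K,\\
\mathcal R(\beta;\beta')&=\langle\beta',v\rangle\,\mathbb P_x(\pi^\beta(x)=s),\\
\mathcal S(\beta,\beta')&\le\|\beta-\beta'\|+|\langle\beta-\beta',v\rangle|.
\end{aligned}\tag{2}
$$
The probability in the second line is one whenever $\langle\beta,v\rangle>0$.

Let $(u_i,w_i)$ be the logged features, and put
$$
\tilde y_i=y_i-b(u_i-J_i),\qquad\zeta_i=\langle w_i,\theta\rangle+J_i/\kappa.
$$
Given $\theta$, the variables $J_i,\zeta_i,\omega_i$ are independent, $\zeta_i$ is standard normal, and $\tilde y_i=b\kappa\zeta_i+\omega_i$.

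Define a reference law $Q$ that keeps the law of $(J_i,u_i)$ but makes $w_i$ and $\tilde y_i$ independent standard Gaussians. It does not depend on $\theta$. The log-likelihood ratio of the data with respect to $Q$ is
$$
L(\theta)=\sum_{i=1}^n\Big[J_i\Big(\frac1{2\kappa^2}-\frac{\zeta_i}\kappa\Big)+b\kappa\tilde y_i\zeta_i-\frac{b^2\kappa^2\zeta_i^2}2\Big].\tag{3}
$$

Our first lemma bounds how well any estimator can align with $\theta$.

**Lemma 7.** *Suppose $\kappa\to0$, $n\kappa^2\to\infty$, and $K\kappa^4\to\infty$. For every $\eta>0$ and every vector $\hat\gamma$ computed by a regression algorithm, with probability tending to one,*
$$
\langle\hat\gamma,\theta\rangle\le(1+\eta)\,b\kappa\sqrt{n/d}\;\|\hat\gamma\|.
$$

*Proof.* The terms in (3) with a factor $J_i$ have total expected absolute value $O(n/(K\kappa^2))=o(n\kappa^2)$. The remaining sum equals $\sum_i(b^2\kappa^2\zeta_i^2/2+b\kappa\zeta_i\omega_i)$. It has mean $N:=nb^2\kappa^2/2\to\infty$ and standard deviation $O(\kappa\sqrt n)=o(N)$. Hence $\mathbb P(L(\theta)>(1+\eta)N)\to0$.

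Let $B$ be the event that the claim fails. If the data are drawn from $Q$ independently of $\theta$, then (F2) bounds the probability of $B$ by $e^{-(1+\eta)^2N}$. Changing measure gives
$$
\mathbb P(B)\le\mathbb P(L(\theta)>(1+\eta)N)+e^{(1+\eta)N-(1+\eta)^2N}\to0.\qquad∎
$$

The second lemma describes ridge regression and OLS.

**Lemma 8.** *Suppose $m/n\to0$, $\kappa\to0$, $n\kappa^2\to\infty$, and $K\kappa^2\to\infty$. Let $\hat\beta$ be ridge regression with fixed $\lambda>0$, or OLS, for which we set $\lambda=0$. Then*
$$
\langle\hat\beta,v\rangle=\frac{b\lambda}{1+\lambda}+o_P(1),\qquad\|\hat\beta-\beta^*\|=O_P\big(\kappa+\sqrt{m/n}\big).
$$
*If also $\kappa^2\ll m/n$, then $\|\hat\beta-\beta^*\|^2=\big((1+\lambda)^{-2}+o_P(1)\big)\,m/n$.*

*Proof.* The design is $Z=G+Jv^\top$ with $G$ standard Gaussian, and $\|Jv^\top\|^2/n=O_P(1/(K\kappa^2))=o_P(1)$. By (F4), $\hat\Sigma=Z^\top Z/n=I+o_P(1)$ in operator norm.

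Let $\Gamma=\operatorname{diag}(1/n,\lambda I_d)$ for ridge and $\Gamma=0$ for OLS. Then $M=(\hat\Sigma+\Gamma)^{-1}=(I+\Gamma)^{-1}+o_P(1)$, and
$$
\hat\beta-\beta^*=-M\Gamma\beta^*+MZ^\top\omega/n.
$$
Since $\Gamma\beta^*=(0,\lambda b\kappa\theta)+o(\kappa)$, the first term is $-\frac\lambda{1+\lambda}(0,b\kappa\theta)+o_P(\kappa)$. As $\|v\|=O(1/\kappa)$, its inner product with $v$ is $b\lambda/(1+\lambda)+o_P(1)$.

Given $Z$, the second term is a centered Gaussian with covariance
$$
M\hat\Sigma M/n=\big((I+\Gamma)^{-2}+o_P(1)\big)/n.
$$
Its inner product with $v$ has variance $O_P(1/(n\kappa^2))=o_P(1)$, and its squared norm is $O_P(m/n)$. This proves the first two claims.

If $\kappa^2\ll m/n$, then $m\to\infty$ and the first term is negligible in norm. The last claim then follows from the law of large numbers. ∎

### B.2. Proof of Theorem 2

**Winner's curse.** Write $\hat\beta'=(\hat\beta_1',\hat\gamma')$ and $\mathcal E'=\mathcal E(\hat\beta')$. By (2), $\hat\beta_1'\ge b-\sqrt{\mathcal E'}$ and $\|\hat\gamma'\|\le\sqrt{\mathcal E'}+b\kappa$. By Lemma 7, with probability tending to one,
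$$
\langle\hat\beta',v\rangle=\hat\beta_1'-\frac{\langle\hat\gamma',\theta\rangle}\kappa\ge b-\sqrt{\mathcal E'}-(1+\eta)\,b\sqrt{n/d}\,\big(\sqrt{\mathcal E'}+b\kappa\big).
$$
Here $\mathcal E'=o_P(1)$, $\sqrt{n\mathcal E'/d}\le\sqrt\rho+o_P(1)$, and $\kappa\sqrt{n/d}\to0$. Since $\eta$ is arbitrary,
$$
\langle\hat\beta',v\rangle\ge b(1-\sqrt\rho)-o_P(1).
$$
The same argument with $\rho_0<1$ shows that $\langle\hat\beta,v\rangle>0$ with probability tending to one. The claim follows from (2).

**Sharpness.** Substitute Lemma 8 into (2), using $(1+\lambda)^{-1}=\sqrt\rho$ and $1/K=o(m/n)$. For OLS, use $|\mathcal R(\hat\beta;\hat\beta')|\le|\langle\hat\beta',v\rangle|$. ∎

### B.3. Proof of Theorem 3

By (2), $\mathcal E(f^\circ)=b^2(\kappa^2+1/K)\to0$.

**Few features.** The conditions of Lemma 8 hold, and the claim follows from (2).

**Many features.** Now $n=O(d)$. Let $W$ have rows $w_i$. By (3), the posterior of $\theta$ given the logged data is the case $\tau=1$ of the densities
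$$
p_\tau(\theta)\propto\exp\big(\tau\langle\ell,\theta\rangle-\tfrac12\theta^\top B\theta\big),\qquad0\le\tau\le1,
$$
where
$$
\ell=W^\top\big(b\kappa\tilde y-(\kappa^{-1}+b^2\kappa)J\big),\qquad B=b^2\kappa^2W^\top W.
$$
We have $\|J\|=O_P(\kappa^2\sqrt n)$ and $\|\tilde y\|=O_P(\sqrt n)$. Since $W+J\theta^\top/\kappa$ is standard Gaussian, (F4) gives $\|W\|=O_P(\sqrt d)$. Hence $\|\ell\|=O_P(\kappa d)$ and $\|B\|=O_P(\kappa^2d)$.

Along a unit-speed great circle, the second derivative of $-\log p_\tau$ is at least $-\|\ell\|-\|B\|=-o_P(d)$. With probability tending to one, (F5) therefore applies to every $p_\tau$ with $c=d/2$. We work on this event, which is determined by the data.

Let $\mu_\tau$ be the mean of $p_\tau$. By symmetry $\mu_0=0$, and $\mathrm d\mu_\tau/\mathrm d\tau=\operatorname{Cov}_{p_\tau}(\theta)\,\ell$. Thus
$$
\|\mu_1\|\le2\|\ell\|/d=O_P(\kappa).
$$

Given the data, $z^1$ is a mixture of the laws $\mathcal N(v,I_m)$ over $\theta\sim p_1$. Let $F$ be its density with respect to $\mathcal N(0,I_m)$, which is the law of $z^0$. For independent $\theta,\theta'\sim p_1$, Gaussian integration and two applications of (F5) give
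$$
\mathbb E_x[F(z^0)^2]=\mathbb E_{\theta,\theta'}\exp\Big(1+\frac{\langle\theta,\theta'\rangle}{\kappa^2}\Big)\le\exp\Big(1+\frac{\|\mu_1\|^2}{\kappa^2}+\frac2{\kappa^4d}\Big)=O_P(1).
$$
The last step uses $\kappa^{-4}=K\le n=O(d)$.

Let $A_0=(\mathbb E_x\,r_{\hat f}(z^0)^2)^{1/2}$. This is a function of the data and the seed alone. By the triangle inequality, $A_0\le\sqrt{2\mathcal E(\hat f)}+b\kappa=o_P(1)$. Cauchy–Schwarz now gives
$$
\mathbb E\big[\,\mathbb E_x|r_{\hat f}(z^1)|\ \big|\ \text{data, seed}\big]\le A_0\sqrt{\mathbb E_x[F(z^0)^2]}=o_P(1).
$$
By the conditional Markov inequality, $\mathcal A(\hat f)=o_P(1)$. The same holds for $\hat f'$, and Lemma 2 completes the proof. ∎
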